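# Generalization from One Strongly Dependent Example in Models with Node Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing risk bounds for learning a structured predictor from a single large example require weakly dependent data and stable inference. Both can fail when labels interact strongly, which is when joint inference is most useful. We show that neither is needed if the labels come from a well-specified linear graphical model whose node potentials carry hidden, independent noise with a known, smooth, strictly log-concave law. Perturb-and-MAP models and conditional random fields (CRFs) with random effects have this form. Suppose the training data have $M$ nodes, and that their low-degree nodes with bounded potentials give a well-conditioned design for $d\le\sqrt M$ weights. Consider any test graph with $N$ nodes and feature range $\mathrm O(N)$, with arbitrary fixed couplings and hard constraints. On average over weights in a cube, posterior averaging has excess squared loss $\mathrm O(d\sqrt N/M)$ relative to the Bayes-optimal predictor. We prove a matching lower bound for Gaussian perturb-and-MAP when $d\le N^{1/4}/10$, and show that the average over weights cannot be replaced by a supremum. The noise cannot be dropped either: there are ordinary CRFs, with hard constraints and one weight, for which $m$ examples leave excess risk $\Omega(1/m)$ however large the examples are. Finally, if the noise is observed and the labels are exact MAP states, every consistent learner satisfies our upper bound in Hamming loss, up to a logarithm.

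## 1 INTRODUCTION

London et al. (2013, 2014, 2016) explained how a structured predictor can generalize from very few examples, provided each is large. Their bounds rest on two conditions. The variables within an example must be *weakly dependent*, and inference must be *collectively stable*, so that a small change to the input moves few predictions. London et al. (2014) weakened the second condition by tolerating a small set of bad hypotheses. The first remained, because the argument needs the loss on one example to concentrate around its mean.

Strong interactions break this argument. In a network with strong homophily, nearly all labels can flip together. With hard constraints, a small part of the graph can dictate the labels of a large part. Estimating the weights does not obviously help. One example of size $n$ typically determines them to within $n^{-1/2}$, and an error of that order can change a constant fraction of the predictions.

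We show that one example nevertheless suffices if each node is subject to some independent noise, as happens when nodes have unrecorded attributes. The noise may be far too weak to decorrelate the labels. We assume that the model is well specified, that the noise law is known, and that the training input satisfies a local design condition. Averaged over $d$ weights drawn uniformly from a cube, the excess squared loss is then

$$\mathrm O\left(\frac{d\sqrt N}{M}\right),$$

where $M\ge d^2$ is the total number of training nodes and $N$ is the size of the test example. With $m$ training examples and a test example all of size $n$, this is $\mathrm O(d/(m\sqrt n))$. The comparison is with the Bayes-optimal predictor, so it covers every hypothesis class, stable or not. The training and test inputs need not share a distribution. For fixed $d$, one example of size $n$ suffices for test graphs of size $\mathrm o(n^2)$, and this range cannot be enlarged in general.

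Our contributions are as follows. We first prove that noise makes the marginals of *every* model stable under small changes of *most* weight vectors (Theorem 1). We then prove that the likelihood of a single example is strongly log-concave, even though the hidden noise destroys the Markov property of the labels (Theorem 2). Together these give the risk bound (Theorem 3). A companion bound covers any learner that fits noiseless labels on smoothed inputs (Theorem 4). Three constructions show that exceptional weights exist, that the rate in Theorem 3 is optimal, and that the bound fails for CRFs without node noise (Theorems 5–7).

These guarantees are not agnostic, so they do not subsume those of London et al. They exchange both of the earlier conditions for a modeling assumption.

### 1.1 Related Work

General risk bounds for structured prediction decay with the number of examples (Taskar et al., 2004; Cortes et al., 2016). The same is true of bounds for perturb-and-MAP predictors (Ghoshal and Honorio, 2018) and of the tight $d/m$ rate for noiseless inverse optimization (Fatemi et al., 2026). Bounds that also decay with example size involve a measure of dependence (London et al., 2013, 2014, 2016; Boll and Schnörr, 2023). For classifiers that label each node separately, Dagan et al. (2019) and Chen et al. (2026) obtain guarantees under Dobrushin's weak dependence condition.

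The closest work on strong dependence concerns *parameter estimation* from one sample, usually by pseudolikelihood (Besag, 1975; Chatterjee, 2007; Dagan et al., 2021; Galanis et al., 2023). Those results bound the error in the potentials, but not in the marginals computed from them. Theorem 7 shows that the first does not control the second. Pseudolikelihood also relies on local conditional distributions, which are unavailable once the noise is integrated out. Wainwright (2006) controls the effect of estimation error by replacing exact inference with a strongly convex surrogate. We keep exact inference.

Perturb-and-MAP models were developed by Papandreou and Yuille (2011), Tarlow et al. (2012) and Hazan and Jaakkola (2012). Log-concavity of such likelihoods is a known consequence of Prékopa's theorem (Papandreou and Yuille, 2011), and Zhao and Xia (2018) give strict versions for composite likelihoods of rankings. We need curvature that grows linearly with the size of one example. Our proof localizes the quantitative form of Prékopa's theorem due to Brascamp and Lieb (1976). It isolates a node by giving its neighbors extreme noise, much as Tamer (2003) uses extreme covariates to identify discrete games.

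Our stability bound combines three known ideas. Random perturbation smooths a convex function (Duchi et al., 2012; Berthet et al., 2020). Smooth convex functions have cocoercive gradients (Baillon and Haddad, 1977). The second derivative of a free energy is small on average over its parameter, a standard device for disordered systems (e.g., Chatterjee, 2015). The scale $\sqrt N$ is that of the random-field argument of Imry and Ma (1975).

## 2 PRELIMINARIES

Each node takes one of $k\ge2$ labels. We identify a labeling $y\in[k]^n$ with its indicator vector in $\{0,1\}^{nk}$, and write $y^{i\to b}$ for $y$ with node $i$ relabeled $b$. Hamming distance is $D_{\mathrm H}$, and unmarked norms are Euclidean.

A predictor $h$ outputs a distribution over labels for each of $N$ test nodes. Its squared (Brier) loss is $\|h-Y\|^2/N$. If $Y$ has marginals $\mu=\mathbb E Y$, then $\mu$ is Bayes-optimal and the *excess risk* of $h$ is

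$$\mathcal E(h)\triangleq\|h-\mu\|^2/N\le2 .$$

Choosing the most probable label under $h$ at each node has excess normalized Hamming risk at most $\sqrt{2\mathcal E(h)}$, by Cauchy–Schwarz.

The weights lie in $\mathcal W\triangleq[-1,1]^d$, and $\mathbb H$ is the uniform prior on $\mathcal W$. Other boxes are handled by rescaling the features. We treat a training set as one input with $M$ nodes, namely the disjoint union of its examples.

## 3 STRUCTURED PREDICTORS

An *input* $x$ of size $n$ specifies a graph on $[n]$, a base potential $E_0(y)\in\mathbb R\cup\{-\infty\}$ and features $f(y)\in\mathbb R^d$. Both are sums of terms over cliques. The *energy* is

$$E_w(y)\triangleq E_0(y)+\langle w,f(y)\rangle .$$

A labeling is *feasible* if $E_0(y)$ is finite, and we assume that one exists. The weights are shared between inputs, as in a templated model. Let $\omega_j$ be the difference between the largest and smallest values of $f_j$ on feasible labelings. The *feature range* is $\omega(x)\triangleq\sum_j\omega_j$. It is $\mathrm O(n)$ if there are $\mathrm O(n)$ cliques of bounded size whose features have bounded 1-norm.

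**Definition 1.** A noise law is *admissible* if it has density $\rho=e^{-V}$, where $V\in C^2(\mathbb R)$, $V''>0$, and $\mathcal I\triangleq\int(V')^2\rho<\infty$.

Gaussian, Gumbel and logistic laws of any scale are admissible. Throughout, $g\in\mathbb R^{nk}$ has independent entries from a fixed, known, admissible law.

**Definition 2.** A *noisy structured model* generates labels by one of two rules:

- *MAP:* $Y=y(w,g)\triangleq\arg\max_y E_w(y)+\langle g,y\rangle$, which is almost surely unique;
- *Gibbs:* $\Pr\{Y=y\mid g\}\propto\exp(E_w(y)+\langle g,y\rangle)$.

We write $p_w(y\mid x)$ for the law of $Y$ with $g$ integrated out, and $\mu_w(x)$ for its marginals.

The first rule is perturb-and-MAP with unary perturbations. The second is a CRF with random effects. Noise enters only at the nodes, but the unknown weights may multiply features of any order.

### 3.1 Regular Nodes

The training input must carry information about the weights. Fix constants $\Delta\ge0$ and $B\ge1$, and let $\mathcal N_i$ consist of node $i$ and its neighbors.

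**Definition 3.** A node is *soft* if the clique terms containing it are finite, and relabeling it changes their sum by at most $B$, for every labeling and every $w\in\mathcal W$. Node $i$ is *regular* if every node of $\mathcal N_i$ is soft and has degree at most $\Delta$.

**Definition 4.** Let $\psi_{i,b}(y)\triangleq f(y)-f(y^{i\to b})$, which depends only on the labels in $\mathcal N_i$. The *design matrix* is

$$\Sigma(x,y)\triangleq\sum_{i\text{ regular}}\ \sum_{b\in[k]}\psi_{i,b}(y)\psi_{i,b}(y)^\top .$$

Let $\bar\Sigma(x)$ be its average over all $y\in[k]^n$. Denote the smallest eigenvalues of $\Sigma(x,Y)$ and $\bar\Sigma(x)$ by $\hat\Lambda$ and $\Lambda$, respectively.

Both eigenvalues can be computed without inference. Softness gives $\|\psi_{i,b}\|_1\le B$, so $\Lambda\le kB^2M/d$ for an input with $M$ nodes. We call a design *well conditioned* if $\Lambda=\Omega(M/d)$. For example, take labels $\pm1$ on a 3-regular graph, with unknown field and coupling, so that $f(y)=(\sum_iy_i,\sum_{i\sim j}y_iy_j)$. Then $\bar\Sigma=4M\operatorname{diag}(1,3)$.

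The constant $B$ need not be small, and nothing is assumed about irregular nodes. Below, $c$ and $C$ denote positive constants that depend only on $k$, $\Delta$, $B$ and the noise law. We do not optimize them, and their dependence on these quantities can be exponential or worse.

## 4 STABILITY IN THE WEIGHTS

London et al. (2014) *assume* that most hypotheses are stable under changes of the input. We *prove* that most are stable under changes of the weights. The proof is in Appendix A.

**Theorem 1.** *For either rule, any input of size $N$ with feature range $\omega$, and any $r>0$, the map $w\mapsto\mu_w$ is locally Lipschitz and*

$$\mathop{\mathbb E}_{w\sim\mathbb H}\sum_{j=1}^d\|\partial_j\mu_w\|^2\le\tfrac12\,\omega\sqrt{\mathcal IN},\tag{1}$$

$$\mathop{\mathbb E}_{w\sim\mathbb H}\ \sup_{\|u\|\le r}\|\mu_{w+u}-\mu_w\|^2\le4r^2\omega\sqrt{\mathcal IN}.\tag{2}$$

*For the MAP rule, moreover,*

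$$\mathop{\mathbb E}_{w\sim\mathbb H}\ \sup_{\|u\|\le r}\ \mathop{\mathbb E}_g\frac{D_{\mathrm H}\big(y(w+u,g),y(w,g)\big)}N\le2(k\mathcal I)^{1/4}\,r\sqrt\omega .\tag{3}$$

Neither the graph nor the base potential appears in these bounds. When $\omega=\mathrm O(N)$, Equation 2 says that weight errors of size $\mathrm o(N^{-1/4})$ have vanishing effect outside a set of weights of vanishing measure. This is much coarser than the accuracy $N^{-1/2}$ one expects from a training example of the same size.

## 5 STATISTICAL TOOLS

Concentration inequalities for functions of the labels are not available in our setting. We use the following deterministic property of the likelihood in their place.

**Theorem 2.** *For either rule, any input $x$ and any feasible $y$, the function*

$$w\mapsto-\ln p_w(y\mid x)-\tfrac c2\,w^\top\Sigma(x,y)\,w$$

*is convex on $\mathcal W$.*

To see why, condition on $Y=y$ under the MAP rule. With constant probability, the noise at the neighbors of a regular node is large enough to fix their labels. The node then behaves like an isolated regression observation, and contributes curvature in the direction $\psi_{i,b}$. The set of isolated nodes depends on the hidden noise, so the main step is to show that these contributions survive integration over that noise.

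We also need the observed design to be comparable to the average one.

**Lemma 1.** *For either rule and every $w\in\mathcal W$, if $Y\sim p_w(\cdot\mid x)$ then $\Pr\{\hat\Lambda<c\Lambda\}\le Cde^{-c\Lambda}$.*

Both results are proved in Appendix B.

## 6 RISK BOUNDS

We state our bounds for fixed training and test inputs. They extend, by taking expectations, to random inputs with any joint distribution that does not depend on the weights.

### 6.1 Hidden Noise

Given a training pair $(x,Y)$, let $\mathbb Q$ be the posterior on $\mathcal W$, with density proportional to $p_w(Y\mid x)$. On a test input $x'$, predict $\hat h\triangleq\mathbb E_{w\sim\mathbb Q}\,\mu_w(x')$.

**Theorem 3.** *Fix either rule, an admissible noise law, a training input $x$ with $\Lambda>0$, and a test input $x'$ of size $N$ with $\omega(x')\le BN$. Draw $w^\star\sim\mathbb H$, and generate the training and test labels independently with weights $w^\star$. Then*

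$$\mathbb E\big[\hat\Lambda\,\mathcal E(\hat h)\big]\le C\sqrt N\qquad\text{and}\qquad\mathbb E\,\mathcal E(\hat h)\le\frac{C\sqrt N}{\Lambda}+Cde^{-c\Lambda}.$$

*The same bounds, doubled, hold for the randomized predictor $\mu_w(x')$ with $w\sim\mathbb Q$.*

The proof (Appendix C.1) applies a Poincaré inequality to the posterior. Theorem 2 bounds its constant, and Equation 1 bounds the gradient term.

**Corollary 1.** *In the setting of Theorem 3, suppose $\Lambda\ge\lambda M/d$ and $M\ge d^2$. Then*

$$\mathbb E\,\mathcal E(\hat h)\le C_\lambda\frac{d\sqrt N}M,$$

*where $C_\lambda$ also depends on $\lambda>0$. For any $\eta\in(0,1)$ and every fixed $w^\star$ outside a set of prior mass at most $\eta$, the expected excess risk is at most $1/\eta$ times this bound. The exceptional set may depend on $x$ and $x'$.*

Taking $M=N=n$, one example gives vanishing excess risk whenever $d=\mathrm o(\sqrt n)$. The test graph may have hubs, hard constraints and arbitrarily strong base couplings.

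### 6.2 Observed Noise

Now suppose the learner sees $g$, both in training and at test time. The inputs are then arbitrary instances with randomly smoothed node potentials, and the MAP labels are a deterministic function of what is observed. A learner is *consistent* if it returns some $\hat w\in\mathcal W$ under which the training labeling maximizes the perturbed energy. Finding such weights is the aim of perceptron and hard-margin training (Collins, 2002; Taskar et al., 2004).

**Theorem 4.** *Fix a training input with $M$ nodes and $\Lambda>0$, and a test input of size $N$ with feature range at most $BN$. Let $w^\star\sim\mathbb H$, and let the labels follow the MAP rule with independent, observed, admissible noise $g$ and $g'$. Then every consistent learner satisfies*

$$\mathbb E\,\frac{D_{\mathrm H}\big(y(\hat w,g'),y(w^\star,g')\big)}N\le\frac{Cd\sqrt N\ln(eM)}{\Lambda}.$$

The proof is in Appendix C.2. For fixed $d$ and a well-conditioned design, this is the rate $\sqrt N/M$ up to a logarithm, with no margin assumption. The comparison with Corollary 1 made in the abstract holds only for fixed $d$, since this bound has an additional factor of $d$. We do not claim that Theorem 4 is tight.

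## 7 EXAMPLES

In this section the labels are $\pm1$. *Gaussian noise* means variance 2, so that $\langle g,y\rangle$ equals $\sum_i\xi_iy_i$ up to a term independent of $y$, with $\xi_i$ independent standard Gaussians. The lower bounds hold for all learners, including improper and randomized ones that know the test input, and $c_0>0$ is an absolute constant. Proofs are in Appendix D.

### 7.1 Strong Homophily

**Theorem 5.** *Fix a family of 3-regular expanders. There is a constant $\beta$ such that the following holds for each member with $n\ge256$ nodes. Let $E_w(y)=\beta\sum_{i\sim j}y_iy_j+w\sum_iy_i$, with the MAP rule and hidden Gaussian noise. Every learner given $m$ labelings of this graph has, on the same graph,*

$$\mathop{\mathbb E}_{w^\star\sim\mathbb H}\mathbb E[\mathcal E\mid w^\star]\ge\frac{c_0}{m\sqrt n}\qquad\text{and}\qquad\sup_{w^\star\in\mathcal W}\mathbb E[\mathcal E\mid w^\star]\ge\frac{c_0}m .$$

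Here all nodes are regular and $\Lambda=4mn$, so Corollary 1 is tight for a pairwise model with bounded potentials. The second inequality shows that an exceptional set of weights is unavoidable.

### 7.2 Parity Models

The next construction gives the dependence on all three of $d$, $M$ and $N$.

**Definition 5.** For integers $K,s\ge1$, let $q=dK$ and $t_l=-1+(2l-1)/K$ for $l\in[K]$. A *block* is a path whose labels are constrained to be equal. The *parity model* consists of:

1. for each $j\in[d]$ and $l\in[K]$, a small block of $s$ nodes, each with potential $(w_j-t_l)y_i$;
2. a large block of $qs$ nodes, whose label is constrained to be the product of the labels of the small blocks;
3. for each $j\in[d]$, $Ks$ isolated nodes with potential $w_jy_i$.

The product is computed by a chain of ternary constraints using at most $q$ auxiliary nodes. Isolated nodes without features pad the model to any size $N\ge4qs$.

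The factor graph is a forest of bounded degree, and $\omega\le N$. We consider two training inputs with $M$ nodes. One is $m$ copies of the test input, so that $M=mN$. The other is $M\ge d$ isolated nodes, of which $\lfloor M/d\rfloor$ have potential $w_jy_i$ for each $j$.

**Theorem 6.** *Let $d\le N^{1/4}/10$, and use the MAP rule with hidden Gaussian noise. There is a parity model of size $N$ such that both training inputs have $\Lambda\ge M/(2d)$, with $\Delta=0$ and $B=2$, and for either one every learner has*

$$\mathop{\mathbb E}_{w^\star\sim\mathbb H}\mathbb E[\mathcal E\mid w^\star]\ge c_0\min\left\{1,\frac{d\sqrt N}M\right\}.$$

This model is strongly dependent at every weight vector. In any ordering of the nodes, consider the first node at which the label of the large block becomes determined. Its two values force opposite labels on that entire block. The dependency matrix of London et al. (2014) therefore has norm $\Omega(N)$, and their bounds do not decay with $N$. Corollary 1 still gives the optimal rate.

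Finally, consider an *ordinary CRF*, in which $p_w(y\mid x)\propto\exp E_w(y)$ and there is no node noise.

**Theorem 7.** *For every $N\ge32$ there is a parity model of size $N$ with $d=1$ such that, as an ordinary CRF and for either training input, every learner has*

$$\mathop{\mathbb E}_{w^\star\sim\mathbb H}\mathbb E[\mathcal E\mid w^\star]\ge c_0\min\{1,N/M\}.$$

With $m$ copies of the test input, the bound is $c_0/m$. Large examples do not help, even though the isolated nodes reveal the weight to accuracy $\mathrm O(M^{-1/2})$. If the same model has admissible hidden noise of any fixed scale, Corollary 1 gives $\mathrm O(1/(m\sqrt N))$.

## 8 CONCLUSION

In well-specified models with independent node noise and a well-conditioned local design, most weight vectors permit learning from one large example without weak dependence or collective stability. The price of arbitrary dependence is a factor $\sqrt N$ over the parametric rate $d/M$. This price is necessary in general, and without the noise it can be of order $N$. It remains open to handle an unknown noise law, to improve the dependence on degree and coupling strength, and to find the optimal rate when the noise is observed.

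## A PROOF OF THEOREM 1

The appendices use three published results.

- **Prékopa (1973).** Integrating a log-concave function over some of its variables gives a log-concave function of the others.
- **Brascamp and Lieb (1976).** If a probability density on a convex set is proportional to $e^{-U}$, where $U(w)-\lambda\|w\|^2/2$ is convex, then $\lambda\operatorname{Var}\varphi\le\mathbb E\|\nabla\varphi\|^2$ for Lipschitz $\varphi$.
- **Tropp (2012).** If independent positive semidefinite $d\times d$ matrices have operator norm at most $R$ and their means sum to the identity, then their sum has an eigenvalue below $1/2$ with probability at most $de^{-1/(8R)}$.

For feasible $y$, the probability $\Pr\{Y=y\mid g\}$ is log-concave in $(w,g)$. Under the MAP rule it is the indicator of a polyhedron, up to ties. Hence $p_w(y\mid x)$ is log-concave on $\mathbb R^d$. It is positive because the noise has full support, so it is locally Lipschitz. The same then holds for $\mu_w$ and for $\bar f(w)\triangleq\mathbb E_wf(Y)$.

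Let $A(w,z)$ be the maximum (MAP) or log-sum-exp (Gibbs) of $E_w(y)+\langle z,y\rangle$ over $y$. The function $F(w,\theta)\triangleq\mathbb E_gA(w,\theta+g)$ is jointly convex, with subgradient $(\bar f(w),\mu_w)$ at $(w,0)$. Write $F(w)=F(w,0)$, and define

$$\mathcal D(w,u)\triangleq F(w+u)-F(w)-\langle\bar f(w),u\rangle\ge0,\qquad L\triangleq\sqrt{\mathcal IN}.$$

**Lemma 2.** $\|\mu_{w+u}-\mu_w\|^2\le2L\,\mathcal D(w,u)$.

*Proof.* Let $\boldsymbol\rho$ be the joint density of $g$. A subgradient of $F(w,\cdot)$ at $\theta$ is

$$\mu(w,\theta)=\int\mathbb E_w[Y\mid g=z]\,\boldsymbol\rho(z-\theta)\,dz .$$

The variables $V'(g_{i,b})$ are independent, with mean zero and variance $\mathcal I$. Since $\|Y\|=\sqrt N$,

$$\|\mu(w,\theta)-\mu_w\|\le\sqrt N\int|\boldsymbol\rho(z-\theta)-\boldsymbol\rho(z)|\,dz\le\sqrt N\,\mathbb E|\langle V'(g),\theta\rangle|\le L\|\theta\|.$$

Integrating along the segment from $0$ to $\theta$ gives

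$$F(w+u,\theta)\le F(w+u)+\langle\mu_{w+u},\theta\rangle+L\|\theta\|^2/2 .$$

Joint convexity gives $F(w+u,\theta)\ge F(w)+\langle\bar f(w),u\rangle+\langle\mu_w,\theta\rangle$. Subtract, and take $\theta=(\mu_w-\mu_{w+u})/L$. ∎

**Lemma 3.** $\mathbb E_{w\sim\mathbb H}\sup_{\|u\|\le r}\mathcal D(w,u)\le2r^2\omega$.

*Proof.* Let $\gamma$ be a standard Gaussian vector in $\mathbb R^d$. For $0<\|u\|\le r$, put $v=u/\|u\|$. The function $\mathcal D(w,\cdot)$ is convex and nonnegative, and vanishes at $0$. Jensen's inequality therefore gives

$$\mathbb E\,\mathcal D(w,r\gamma)\ge\mathbb E\,\mathcal D(w,r\langle\gamma,v\rangle v)\ge\Pr\{\langle\gamma,v\rangle\ge1\}\,\mathcal D(w,u)\ge\mathcal D(w,u)/8 .$$

Let $G(u)=\mathbb E_{\mathbb H}F(w+u)$. The prior average of the left side is $\mathbb EG(r\gamma)-G(0)$.

The derivative $\partial_jG(u)$ is half the average difference of $F$ between the two faces of $\mathcal W+u$ orthogonal to $e_j$. The slopes of $F$ in direction $j$ lie in an interval of length $\omega_j$, so $\partial_jG$ is $(\omega_j/2)$-Lipschitz in $u_j$. Adding the coordinates of $r\gamma$ one at a time gives $\mathbb EG(r\gamma)-G(0)\le\sum_jr^2\omega_j/4$. ∎

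Equation 2 follows from Lemmas 2 and 3.

For Equation 1, apply Lemma 2 in both directions between $w$ and $w+he_j$, and add:

$$\|\mu_{w+he_j}-\mu_w\|^2\le Lh\big(\bar f_j(w+he_j)-\bar f_j(w)\big).$$

Thus $\|\partial_j\mu_w\|^2\le L\,\partial_j\bar f_j(w)$ almost everywhere. The average of $\partial_j\bar f_j$ over $w_j\in[-1,1]$ is at most $\omega_j/2$. Sum over $j$.

For Equation 3, let $y_T(w,g)$ and $f_T(w,g)$ be the means of $y$ and $f(y)$ under the law proportional to $\exp((E_w(y)+\langle g,y\rangle)/T)$. Along the segment $w+su$, the derivative of $y_T$ is $\operatorname{Cov}(y,\langle u,f\rangle)/T$. By Cauchy–Schwarz,

$$\Big\|\frac{dy_T}{ds}\Big\|^2\le\frac{\operatorname{tr}\operatorname{Cov}(y)}T\cdot\frac{\operatorname{Var}\langle u,f\rangle}T=(\operatorname{div}_gy_T)\,\frac d{ds}\langle u,f_T\rangle .$$

Integration by parts gives $\mathbb E\operatorname{div}_gy_T=\mathbb E\langle V'(g),y_T\rangle\le N\sqrt{k\mathcal I}$. Take square roots in the display, integrate over $s\in[0,1]$ and $g$, and apply Cauchy–Schwarz again. Letting $T\to0$, bounded convergence gives

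$$\mathbb E\|y(w+u,g)-y(w,g)\|\le\Big(N\sqrt{k\mathcal I}\,\langle u,\bar f(w+u)-\bar f(w)\rangle\Big)^{1/2}.$$

Convexity gives $F(w+2u)\ge F(w)+\langle\bar f(w)+\bar f(w+u),u\rangle$, so the inner product is at most $\mathcal D(w,2u)$. Also $D_{\mathrm H}(y,y')=\|y-y'\|^2/2\le\sqrt{N/2}\,\|y-y'\|$. Hence

$$\mathbb E_gD_{\mathrm H}/N\le(k\mathcal I)^{1/4}\sqrt{\mathcal D(w,2u)/2}.$$

Lemma 3 at radius $2r$ and Jensen's inequality finish the proof. ∎

## B PROOFS FOR SECTION 5

### B.1 A Local Form of Prékopa's Theorem

The next lemma shows that curvature available only on certain events contributes in proportion to their probabilities. It requires no smoothness.

**Lemma 4.** *Let $\Phi(z,t)\in(-\infty,\infty]$ be convex, with $z$ in a Euclidean space and $t$ in an open interval. Suppose $\varphi(t)\triangleq-\ln\int e^{-\Phi(z,t)}dz$ is finite, and let $\mathbb P_t$ have density proportional to $e^{-\Phi(\cdot,t)}$. Let $(z_i)_{i\in S}$ be disjoint groups of coordinates. For each, let $U_i$ be an open box, $U_i'\subset U_i$ a compact set, and $\alpha_i\ge0$. Assume that, for some $\tau,p>0$:*

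1. *for every $S'\subseteq S$, the function $\Phi-\frac\tau2\sum_{i\in S'}(\|z_i\|^2+\alpha_it^2)$ is convex on the region where $z_i\in U_i$ for all $i\in S'$;*
2. *$\mathbb P_t\{z_i\in U_i'\}\ge p$ for all $i$ and $t$.*

*Then $\varphi(t)-\frac{\tau p}4t^2\sum_i\alpha_i$ is convex.*

*Proof.* Choose smooth functions $\chi_i$ with values in $[0,1]$, equal to 1 on $U_i'$ and compactly supported in $U_i$. Fix $t_0$, and set

$$\Xi_i=\tfrac\tau4\alpha_i(t-t_0)^2\chi_i(z_i),\qquad\Xi=\sum_i\Xi_i .$$

The second derivative of $\Xi_i$ in direction $(\xi,s)$ is

$$\tfrac\tau4\alpha_i\big[2\chi_is^2+4(t-t_0)s\langle\nabla\chi_i,\xi\rangle+(t-t_0)^2\xi^\top\nabla^2\chi_i\,\xi\big].$$

For $t$ in a small interval around $t_0$, this is at most $\tau(\|\xi\|^2+\alpha_is^2)$, uniformly in $i$ and $z_i$. There, $\frac\tau2(\|z_i\|^2+\alpha_it^2)-\Xi_i$ is convex.

Take any point $(z,t)$ with $t$ in this interval, and let $S'=\{i:z_i\in U_i\}$. Near that point, $\Xi_i$ vanishes for $i\notin S'$, so $\Phi-\Xi$ is convex nearby by assumption 1. Since $\Phi-\Xi$ is locally convex and finite exactly on a convex set, it is convex for $t$ in the interval.

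By Prékopa's theorem, $\tilde\varphi(t)=\varphi(t)-\ln\mathbb E_te^{\Xi}$ is convex near $t_0$. Let $\kappa=\frac{\tau p}4\sum_i\alpha_i$. Jensen's inequality and assumption 2 give $\tilde\varphi(t)\le\varphi(t)-\kappa(t-t_0)^2$, with equality at $t_0$. Therefore

$$\varphi(t_0+h)+\varphi(t_0-h)-2\varphi(t_0)\ge2\kappa h^2$$

for all small $h$. The function $\varphi(t)-\kappa t^2$ is continuous, because $\varphi$ is finite and convex. Its small symmetric second differences are nonnegative at every point, so it is convex. ∎

### B.2 Forcing

A regular node has at most $\Delta^2$ other nodes within distance two. The regular nodes can therefore be partitioned into $\Delta^2+1$ *classes*, within each of which the sets $\mathcal N_i$ are disjoint.

Let $i$ be regular, and let $\sigma$ be a labeling of $\mathcal N_i$. The noise *forces* $\sigma$ if $g_{j,\sigma_j}>g_{j,b}+B$ for all $j\in\mathcal N_i$ and $b\ne\sigma_j$. In that case, changing any $j\in\mathcal N_i$ to $\sigma_j$ increases the perturbed energy. Given $g$ and the labels outside $\mathcal N_i$, the pattern $\sigma$ then has probability at least $k^{-\Delta-1}$ under the Gibbs rule, and probability one under the MAP rule.

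Put $B'=B+2$. For $b\ne\sigma_i$, let $U(\sigma,b)$ be the following open box of noise values on $\mathcal N_i$:

- $g_{j,\sigma_j}\in(2B',2B'+1)$ for $j\in\mathcal N_i$;
- $g_{i,b}\in(B',B'+1)$;
- all other coordinates lie in $(0,1)$.

Noise in this box forces $\sigma$. Let $U'(\sigma,b)$ be the concentric closed box with half the side lengths. It has probability at least a constant $p_0>0$. Set $p_1=p_0k^{-\Delta-1}$.

For every feasible $y$ with restriction $\sigma$ to $\mathcal N_i$, and every $w\in\mathcal W$,

$$\Pr\{g_{\mathcal N_i}\in U'(\sigma,b)\mid Y=y\}\ge p_1.\tag{4}$$

To see this, let $\tilde p(g)$ be the probability of $y$ given $g$ when the rule is restricted to labelings equal to $\sigma$ on $\mathcal N_i$. This does not depend on $g_{\mathcal N_i}$. We always have $\Pr\{Y=y\mid g\}\le\tilde p(g)$, and on the box we have $\Pr\{Y=y\mid g\}\ge k^{-\Delta-1}\tilde p(g)$. Integrating both inequalities gives Equation 4.

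### B.3 Proof of Theorem 2

By continuity, it suffices to consider an open segment $w(t)=w_0+tu$ in $\mathcal W$. Choose a class $S$ and labels $b_i\ne y_i$ such that the numbers $\delta_i=\langle u,\psi_{i,b_i}(y)\rangle$ satisfy

$$\sum_{i\in S}\delta_i^2\ge\frac{u^\top\Sigma(x,y)u}{k(\Delta^2+1)}.$$

We apply Lemma 4 with $\varphi(t)=-\ln p_{w(t)}(y\mid x)$, $\alpha_i=\delta_i^2$, and the boxes $U(y_{\mathcal N_i},b_i)$ and $U'(y_{\mathcal N_i},b_i)$. Equation 4 supplies assumption 2. It remains to verify assumption 1 with a constant $\tau$. We use that, if $\ell$ is a signed coordinate of a vector $\xi$ or a difference of two of its coordinates, then for real $v$,

$$\|\xi\|^2+(v+\ell)^2\ge\tfrac12\|\xi\|^2+\tfrac14\ell^2+(v+\ell)^2\ge\tfrac15(\|\xi\|^2+v^2).\tag{5}$$

*Gibbs rule.* Take $z=g$, $z_i=g_{\mathcal N_i}$ and

$$\Phi=\sum_{j,b}V(g_{j,b})+A(w(t),g)-E_{w(t)}(y)-\langle g,y\rangle .$$

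Its second derivative in direction $(\xi,s)$ is

$$\sum_{j,b}V''(g_{j,b})\xi_{j,b}^2+\operatorname{Var}\big(s\langle u,f(Y)\rangle+\langle\xi,Y\rangle\mid g\big).$$

Suppose $z_i\in U_i$ for $i\in S'$, and condition further on the labels outside $S'$. The nodes of $S'$ are nonadjacent. Their labels are therefore conditionally independent, and they enter the expression inside the variance additively.

With probability at least $c$, the neighbors of $i$ agree with $y$. Given this, both $y_i$ and $b_i$ have probability at least $c$, because $i$ is soft and its noise is bounded. So the variance is at least

$$c\sum_{i\in S'}(s\delta_i+\xi_{i,y_i}-\xi_{i,b_i})^2 .$$

Since $V''\ge c$ on the boxes, Equation 5 gives assumption 1.

*MAP rule.* Integrate out the coordinates $\zeta_i=g_{i,y_i}$ for $i\in S$, and let $z$ be the remaining noise. Omit $\zeta_i$ from $z_i$ and from the two boxes; Equation 4 still gives assumption 2. Let $\Phi$ be the sum of $V$ over the coordinates of $z$, minus $\ln\Pr_\zeta\{y\text{ is a maximizer}\}$. This is convex by Prékopa's theorem.

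Put $\epsilon_i(t)=E_{w(t)}(y)-E_{w(t)}(y^{i\to b_i})$. This is affine with slope $\delta_i$, and $|\epsilon_i(t)|\le B$. If $z_i\in U_i$ for $i\in S'$, then $y$ is a maximizer if and only if:

- (a) $\zeta_i\ge g_{i,b_i}-\epsilon_i(t)$ for every $i\in S'$; and
- (b) $y$ is a maximizer among labelings that agree with it on $\bigcup_{i\in S'}\mathcal N_i$.

Necessity is clear. For sufficiency, start from any feasible labeling and treat each $i\in S'$ in turn. First set the neighbors of $i$ to their labels in $y$. Next, if the label of $i$ is outside $\{y_i,b_i\}$, change it to $b_i$. By the choice of box, neither step decreases the perturbed energy. Finally change $b_i$ to $y_i$, which by (a) does not decrease it either. Now (b) applies.

Condition (b) defines a convex set and does not involve $(\zeta_i)_{i\in S'}$. Let $H(v)=-\ln\int_v^\infty\rho$. By independence and Prékopa's theorem, on the region under consideration,

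$$-\ln\Pr\nolimits_\zeta\{y\text{ is a maximizer}\}=\sum_{i\in S'}H\big(g_{i,b_i}-\epsilon_i(t)\big)+\text{a convex function of }(z,t).$$

For $\zeta\sim\rho$, we have $H'(v)=\mathbb E[V'(\zeta)\mid\zeta>v]>V'(v)$, and $H'>0$. Thus $H''=H'(H'-V')$ is continuous and positive, and is at least $c$ on the relevant compact interval.

The $i$th summand, together with the terms $V$ belonging to $z_i$, consequently has second derivative at least

$$c\big(\|\xi_i\|^2+(s\delta_i-\xi_{i,b_i})^2\big),$$

where $\xi_i$ is the part of the direction belonging to $z_i$. Equation 5 again gives assumption 1. ∎

### B.4 Proof of Lemma 1

Assume $\Lambda>0$, since otherwise there is nothing to prove. Let $\Psi_i(\sigma)=\sum_b\psi_{i,b}(\sigma)\psi_{i,b}(\sigma)^\top$, and let $\bar\Psi_i$ be its average over $\sigma$.

Fix a class $S$. For $i\in S$, let $\sigma^i$ be the pattern forced on $\mathcal N_i$, if there is one. These are independent, and each pattern occurs with probability at least $p_0$.

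Given $g$, reveal the labels on the sets $\mathcal N_i$ one set at a time. A forced pattern appears with conditional probability at least $k^{-\Delta-1}$. Thinning with auxiliary coins gives independent Bernoulli variables $\beta_i$, of mean $k^{-\Delta-1}$ and independent of $g$, such that $Y_{\mathcal N_i}=\sigma^i$ whenever $\beta_i=1$ and $\sigma^i$ exists.

Let $X_i=\beta_i\Psi_i(\sigma^i)$, or zero if no pattern is forced. These matrices are independent and satisfy

$$X_i\preceq\Psi_i(Y_{\mathcal N_i}),\qquad\|X_i\|_{\rm op}\le kB^2,\qquad\mathbb EX_i\succeq p_1\bar\Psi_i .$$

Put $\varepsilon=p_1/(2(\Delta^2+1))$. Add to this family the deterministic matrix $\varepsilon\bar\Sigma$, split into sufficiently small pieces. Normalize by the sum of the means, whose eigenvalues are at least $\varepsilon\Lambda$. Tropp's bound shows that, except with probability $d\exp(-\varepsilon\Lambda/(8kB^2))$,

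$$\sum_{i\in S}\Psi_i(Y_{\mathcal N_i})\succeq\frac12\Big(p_1\sum_{i\in S}\bar\Psi_i-\varepsilon\bar\Sigma\Big).$$

Taking a union bound and summing over the classes gives $\Sigma(x,Y)\succeq(p_1/4)\bar\Sigma$. ∎

## C PROOFS FOR SECTION 6

### C.1 Theorem 3 and Corollary 1

Given $Y$, the true weight vector has law $\mathbb Q$. By Theorem 2, the negative log-density of $\mathbb Q$ is $c\hat\Lambda$-strongly convex on $\mathcal W$. Applying the Brascamp–Lieb inequality to each coordinate of $\mu_w(x')$ gives

$$\hat\Lambda\,\mathbb E[\mathcal E(\hat h)\mid Y]=\frac{\hat\Lambda}N\mathop{\mathbb E}_{w\sim\mathbb Q}\|\mu_w(x')-\hat h\|^2\le\frac1{cN}\mathop{\mathbb E}_{w\sim\mathbb Q}\sum_j\|\partial_j\mu_w(x')\|^2 .$$

The average of $\mathbb Q$ over $Y$ is $\mathbb H$. By Equation 1, the expectation of the right side is at most $B\sqrt{\mathcal IN}/(2c)$, which is the first bound.

For the second bound, split according to whether $\hat\Lambda\ge c\Lambda$, and use Lemma 1 and $\mathcal E\le2$. A posterior draw and $w^\star$ are conditionally independent with the same law, so the randomized predictor has exactly twice the conditional expected excess risk.

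For the corollary, put $t=M/d\ge d$. Then $de^{-c\Lambda}\le te^{-c\lambda t}\le C_\lambda/t$. The statement for fixed $w^\star$ is Markov's inequality. ∎

### C.2 Theorem 4

Fix $w^\star\in\mathcal W$ and $r\in(0,1]$. The consistent weights form a convex set containing $w^\star$. To show that they all lie within distance $r$ of $w^\star$, it suffices to rule out every $w^\star+u$ with $\|u\|=r$.

Fix a regular node $i$, a pattern $\sigma$, a label $b\ne\sigma_i$ and $t\in(0,B]$. Consider the event that:

- the noise on $\mathcal N_i$, except for $g_{i,\sigma_i}$, lies in the ranges defining $U(\sigma,b)$; and
- under $w^\star$, the perturbed energy advantage of $\sigma$ over $\sigma^{i\to b}$ lies in $(0,t)$.

Given the other coordinates, the second condition places $g_{i,\sigma_i}$ in an interval of length $t$ inside a fixed compact set. The event therefore has probability at least $ct$, and it depends only on $g_{\mathcal N_i}$. The relabeling argument of Appendix B.3 shows that $Y_{\mathcal N_i}=\sigma$ on this event. It thus rules out every $u$ with $\langle u,\psi_{i,b}(\sigma)\rangle\le-t$.

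Let $s_i(v)=\max_{\sigma,b}|\langle v,\psi_{i,b}(\sigma)\rangle|$. Exchanging $\sigma_i$ and $b$ negates $\psi_{i,b}$, so the maximum is attained with a nonpositive inner product. For $\|v\|=r$,

$$\Lambda r^2\le k\sum_is_i(v)^2\le kBr\sum_is_i(v).$$

Put $\varepsilon=\Lambda/(2kB^2M)\le1/2$. Take an $\varepsilon r$-net of the sphere of radius $r$ with at most $(3/\varepsilon)^d$ points. For a net point $v$, let $t_i=\max\{s_i(v)-B\varepsilon r,0\}$. Then $\sum_it_i\ge\Lambda r/(2kB)$.

For each $i$ with $t_i>0$, take the event above with $t=t_i$ and with $(\sigma,b)$ satisfying $\langle v,\psi_{i,b}(\sigma)\rangle=-s_i(v)$. Any one of these events rules out all $u$ within $\varepsilon r$ of $v$. They are independent within a class, and some class carries a $1/(\Delta^2+1)$ fraction of $\sum_it_i$. Consequently,

$$\Pr\{\text{some consistent }w\text{ has }\|w-w^\star\|\ge r\}\le(CM/\Lambda)^de^{-c\Lambda r}.$$

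Choose $r=C_1d\ln(eM)/\Lambda$ with $C_1$ a large constant. If $r>1$, the theorem is trivial. Otherwise $\Lambda\ge1$, and the failure probability is at most $1/M\le kB^2/\Lambda$. The test noise is independent of $\hat w$, so Equation 3 bounds the remaining error by $Cr\sqrt N$. ∎

## D PROOFS FOR SECTION 7

All three lower bounds follow from a chain of two-point comparisons.

**Lemma 5.** *Let $q=dK$ and $t_l$ be as in Definition 5, and let $0<a\le1/(4q)$. Let $\pi(w)$ be the expected fraction of positive labels in a fixed set of at least $N/16$ test nodes. Suppose that, within $\mathcal W$:*

1. *whenever $|w_j-t_l|\ge a$ for all $j,l$, we have $(2\pi(w)-1)\prod_{j,l}\operatorname{sign}(w_j-t_l)\ge1/2$;*
2. *the training distributions at $w$ and $w+he_j$ have KL divergence at most $Jh^2/2$.*

*Then there is a set of weights of prior mass at least $aq$ on which every learner has average expected excess risk at least $c_1\min\{1,1/(Ja^2)\}$, where $c_1>0$ is an absolute constant.*

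*Proof.* Let $\hat\pi$ be the learner's average predicted probability of a positive label on the given nodes, and let $R(w)=\mathbb E_w(\hat\pi-\pi(w))^2$. By Jensen's inequality, the expected excess risk is at least $R(w)/16$.

Put $\delta=\min\{a,J^{-1/2}\}$, $\nu=\lceil3a/\delta\rceil\le4a/\delta$ and $h=3a/\nu\le\delta$. By Pinsker's inequality, the training distributions at $w$ and $w+he_j$ are within total variation $1/2$. Integrating over their common part gives

$$R(w)+R(w+he_j)\ge\big(\pi(w+he_j)-\pi(w)\big)^2/4 .$$

Fix $(j,l)$, and fix the other coordinates at distance at least $2a$ from all thresholds. Start $w_j$ anywhere in $[t_l-2a,t_l-2a+h]$ and take $\nu$ steps of length $h$. By assumption 1, $\pi$ changes by at least $1/2$ between the endpoints. By Cauchy–Schwarz, the values of $R$ along the chain sum to at least $1/(32\nu)$.

Integrating over the starting point, the average of $R$ over $|w_j-t_l|<2a$ is at least

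$$\frac h{128a\nu}=\frac3{128\nu^2}\ge\frac{3\delta^2}{2048a^2}.$$

The $q$ regions obtained in this way are disjoint, and each has prior mass $2a(1-2aK)^{d-1}\ge a$. ∎

Under Gaussian noise, suppose $w_j$ enters the training energy only through terms $w_jy_i$, at no more than $J$ nodes. Changing $w_j$ then amounts to shifting those $\xi_i$, and assumption 2 follows from the data processing inequality.

**Proof of Theorem 5.** Let $h_0>0$ be the edge expansion of the family, and take $\beta=1200/h_0$. With probability at least $0.9$, we have $\sum_i|\xi_i|\le10n$. On this event, flipping a minority set of at least $n/100$ nodes gains at least $24n$ from the edges and loses at most $22n$ from the nodes. The maximizer therefore has $|\sum_iy_i|\ge0.98n$.

Let $F_\pm$ be the largest perturbed energy at $w=0$ among labelings with $\pm\sum_iy_i\ge0.98n$. By symmetry, $F_+-F_-$ has mean zero. It is $2\sqrt n$-Lipschitz in $\xi$, so its variance is at most $4n$. Hence $|F_+-F_-|<7\sqrt n$ with probability at least $0.9$.

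Put $a=4/\sqrt n\le1/4$. If $w\ge a$, the field adds at least $1.96nw>7\sqrt n$ to the advantage of the positive side. Using all nodes, $\pi(w)\ge0.8\cdot0.99>3/4$. The case $w\le-a$ is symmetric.

Lemma 5, with $d=K=1$ and $J=mn$, gives average excess risk at least $c_1/(16m)$ on a set of mass at least $4/\sqrt n$. Both claims follow. ∎

**Proof of Theorem 6.** Take $K=\lfloor N^{1/4}/(10d)\rfloor$, $s=\lfloor N/(4q)\rfloor$ and $a=1/(4q)$. Then

$$N^{1/4}/20\le q\le N^{1/4}/10,\qquad s\ge2500q^3,\qquad qs\ge N/8 .$$

Suppose $|w_j-t_l|\ge a$ for all $j,l$. Consider the event that:

- the noise sum of each small block has absolute value below $sa/2$; and
- the absolute noise sum of the large block, plus the sum of $|\xi_i|$ over the auxiliary nodes, is below $sa/2$.

By Markov's inequality for second moments, this event fails with probability at most

$$\frac{qs+2qs+2q^2}{(sa/2)^2}\le\frac{320q^3}s<\frac14 .$$

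On the event, give block $(j,l)$ the label $\operatorname{sign}(w_j-t_l)$. Flipping any nonempty set of small blocks loses more than $sa$ on those blocks. It gains less than $sa$ on the large block and the auxiliary nodes. These labels are therefore optimal, and assumption 1 of Lemma 5 holds for the large block.

In either training input, each weight occurs at no more than $M/d$ nodes, so we may take $J=M/d$. Each isolated node with potential $w_jy_i$ contributes $4e_je_j^\top$ to $\bar\Sigma$, which gives $\Lambda\ge M/(2d)$. Since $aq=1/4$ and $1/(Ja^2)=16q^2d/M\ge d\sqrt N/(25M)$, Lemma 5 proves the theorem. ∎

**Proof of Theorem 7.** Take $K=q=\lfloor\sqrt{N/32}\rfloor$, $s=8q$ and $a=1/(4q)$. Then $N/16\le qs\le N/4$. In the ordinary CRF the small blocks are independent, so the label of the large block has mean $\prod_l\tanh(s(w-t_l))$.

The arguments $s(w-t_l)$ are spaced 16 apart. If $|w-t_l|\ge a$ for all $l$, each has absolute value at least 2. Using $1-|\tanh v|\le2e^{-2|v|}$, the product has absolute value at least

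$$1-4\sum_{i\ge0}e^{-4-32i}>0.9 .$$

This verifies assumption 1 of Lemma 5.

For every $w$, the feature variance in one copy of the model is at most

$$qs+s^2\sum_l\operatorname{sech}^2\big(s(w-t_l)\big)\le qs+3s^2=200q^2\le7N .$$

This variance is the second derivative of the log-partition function. Assumption 2 therefore holds with $J=7M$, and it also holds with this value for the training input of isolated nodes. Since $aq=1/4$ and $1/a^2=16q^2\ge N/8$, Lemma 5 completes the proof. ∎
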